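# Coordinating Double Integrator Robots on One-Way Roadmaps with Ramps: Tight Approximation Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well the minimum completion time of a fleet of double integrator robots can be approximated in polynomial time when passing orders and velocity profiles are both free. The robots are identical. They move on a bounded-degree roadmap of one-way lanes, each at least two robot lengths long, and have private entry and exit ramps at least twice as long as the braking distance. Let $v$ and $a$ be the velocity and acceleration bounds, $\delta$ the robot length, $\ell$ the shortest lane length, and $N$ the size of the roadmap. The answer is governed by $\sigma=(v/\ell)\sqrt{\delta/a}$.**

**We give a randomized algorithm with approximation ratio $O(\min\{(1+\sigma)\log^3N,\ \sqrt N\log^2N\})$. Both exponents are tight: ratios $\sigma^{1-\epsilon}$ and $N^{1/2-\epsilon}$ are NP-hard, even for specified paths. The ratio improves to $2+\epsilon$ when $\ell$ exceeds an $\epsilon$-dependent multiple of $\delta\log N+v\sqrt{(\delta/a)\log N}$. The algorithms can also select each robot's path. The optimum they are compared with is subject to no stopping assumption.**

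## I. INTRODUCTION

We study minimum time, collision-free coordination of many robots with bounded velocity and acceleration on a shared network of lanes. The problem arises for guided vehicles in factories and for automated road traffic. A planner must choose a path for each robot, an order at each junction, and velocity profiles that realize those orders.

Peng and Akella [19] expressed all three choices in one mixed integer nonlinear program (MINLP). Their global optimality results require the robots to be able to stop within certain path segments, and their larger examples, with 10 to 16 robots, took hours to solve. This leaves a basic question: how close to the true optimum can an efficient method come for a large fleet?

We answer this for identical robots on one-way roadmaps with ramps (Assumptions 3.1 and 3.2). A robot needs time of order $\sqrt{\delta/a}$ to gain or lose one body length on its neighbors. At top speed it can cross

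$$\sigma=\frac v\ell\sqrt{\frac\delta a}$$

shortest lanes in that time. We prove the following.

1. The optimum can be approximated within $O((1+\sigma)\log^3N)$ and within $O(\sqrt N\log^2N)$ (Theorems 5.5 and 7.2).
2. Approximation within $\sigma^{1-\epsilon}$ or $N^{1/2-\epsilon}$ is NP-hard (Theorem 6.5).
3. If $\ell\ge c\epsilon^{-3}\delta\ln N$ and $\sigma\le\epsilon/(c\sqrt{\ln N})$ for an absolute constant $c$, the ratio is $2+\epsilon$ (Theorems 4.3 and 7.2).

The critical junction spacing is therefore about $v\sqrt{\delta/a}$. Up to a constant, this is the geometric mean of robot length and braking distance, so it can be far too short for a stop. The polynomial hardness is caused by inertia: on the same roadmaps, the ratio in item 1 is polylogarithmic once $a$ is large enough.

Section II discusses earlier work and Section III defines the problem. Sections IV and V give the algorithms for specified paths, and Section VI proves the lower bounds. Section VII adds path selection, and Section VIII gives an example and treats physical collision shapes.

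## II. RELATED WORK

*Multiple Robot Coordination:* Mixed integer formulations with second-order dynamics are due to Peng and Akella [19], [20], Altché, Qian, and de La Fortelle [3], and Ahn and Del Vecchio [2]. They have no polynomial running time guarantee. Jung and Ghrist [12] showed that acceleration bounds can create continua of Pareto optima. Hönig et al. [10] and Li, Zhang, and Zardini [16] convert discrete plans into feasible motions. Without dynamics, Abrahamsen et al. [1] study the complexity of coordination on given paths, and Demaine et al. [8] obtain constant ratios in obstacle-free space. We know of no earlier matching approximation bounds for coordination with bounded acceleration.

*Routing and Scheduling:* Leighton, Maggs, and Rao [15] schedule packets in time proportional to congestion plus dilation, and Srinivasan and Teo [21] add path selection. We borrow their lower bound, random initial delays, and path rounding. Their schedules do not transfer to robots, because packets stop instantly and overtake one another in buffers. Routing without intermediate waiting is studied in [4], [7], and Lemma 5.1 is the greedy method of [7]. Bhaskar et al. [5] treat trains with headway constraints.

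*Queueing Networks:* Section V uses a random process in which robots push one another forward. Its stationary distribution is a case of the product forms of Kelly [14] and of networks with jump-over blocking (see [6]). Pushing also appears in the planner PIBT [18]. Our contribution there is to turn stationarity into a worst-case completion time bound.

## III. THE COORDINATION PROBLEM

A *roadmap* is a finite directed graph without loops, possibly with parallel edges. Its vertices are *junctions* and its edges are *lanes* of given lengths. Let $N$ be the number of junctions plus the number of lanes, and let $\ell$ be the shortest lane length. Two robots *collide* if their distance along the roadmap, ignoring lane directions, is less than $\delta$. Robots may thus follow each other on a lane, whereas [19] reserves a whole collision zone for one robot at a time.

Robot $\mathcal A_i$, $1\le i\le n$, is given a simple directed path $P_i$. Its position $x_i(t)$ along the path has a Lipschitz derivative, with

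$$0\le\dot x_i\le v,\qquad|\ddot x_i|\le a\quad\text{almost everywhere.}$$

A *schedule* moves every robot from rest at its start to rest at its goal without collisions. Its completion time is $T$, and OPT is the infimum of $T$. Input data are rational, and square roots used by the algorithms may be rounded in the safe direction.

### A. Assumptions

Both assumptions hold throughout.

**Assumption 3.1:** $\ell\ge2\delta$, and at most $\Delta$ lanes meet at a junction, where $\Delta\ge2$ is a constant.

**Assumption 3.2:** The starts and goals are $2n$ distinct junctions of degree one. The lanes at these junctions, called *ramps*, are distinct and have length at least $v^2/a$.

Each ramp is used by one robot. That robot can change between rest and speed $v$ on the ramp's *outer half*, the half next to its start or goal.

### B. A Lower Bound and a Safety Criterion

Let $C$ be the largest number of paths through a junction, $L$ the largest path length, and $J$ the largest number of junctions on a path. A robot alone needs time $D=L/v+v/a$ on the longest path. Define

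$$\Lambda=C\delta/v+D.$$

**Lemma 3.3:** $\mathrm{OPT}\ge\Lambda/2$.

*Proof:* Clearly $\mathrm{OPT}\ge D\ge\delta/v$. The first arrival at a shared junction occurs no earlier than $\delta/v$, and successive arrivals are at least $\delta/v$ apart. Hence $\mathrm{OPT}\ge C\delta/v$. ■

**Lemma 3.4:** Suppose every robot has speed at least $w>0$ except on the outer halves of its ramps. Suppose also that at every point common to two paths, the two passing times differ by at least $\delta/w$. Then there is no collision.

*Proof:* Outer halves are at distance at least $\delta$ from all other paths, so no robot collides there. A connection of length less than $\delta$ between two robots contains at most one junction. There is therefore a point on both paths whose distances from the two robots, along their own paths, sum to less than $\delta$. The passing times at that point differ by less than $\delta/w$, a contradiction. ■

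## IV. COORDINATION ON LONG LANES

On long lanes we fix the times at which robots pass the junctions and then interpolate. For $0<\eta\le1/4$, set

$$k=\lceil12\eta^{-2}\ln N\rceil,\qquad q=\lfloor(1+\eta)k\rfloor,\qquad Q=(1+\eta)\delta q,$$

$$u=\min\Big\{(1-\eta)v,\ \ell\sqrt{a/(30Q)}\Big\}.\tag{1}$$

The next two lemmas assume $\ell\ge3Q/\eta$. Let $\psi(y)=3y^2-2y^3$.

**Lemma 4.1:** On a lane of length $S$, let a robot pass position $x$ at time

$$t(x)=t_0+\frac{x+e\,\psi(x/S)}u,\qquad|e|\le2Q.\tag{2}$$

Its speed is $u$ at both ends and lies in $[u/(1+\eta),v]$ throughout. Its acceleration has magnitude at most $a$.

*Proof:* On $[0,1]$ we have $0\le\psi'\le3/2$ and $|\psi''|\le6$, and $\psi'(0)=\psi'(1)=0$. Hence $|ut'-1|\le3Q/\ell\le\eta$, which gives the speed bounds. The acceleration is $-t''/(t')^3$, of magnitude at most $12Qu^2/((1-\eta)^3\ell^2)\le30Qu^2/\ell^2\le a$. ■

**Lemma 4.2:** A schedule with $T\le(1+\eta)^2(C\delta+L)/u+u/a$ can be found in expected polynomial time.

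*Proof:* Let $R=\lceil C/k\rceil$, and draw $r_i$ independently and uniformly from $\{0,\dots,R-1\}$. At an interior junction $z$ of $P_i$, define the *slot* of $\mathcal A_i$ as $r_i+\sum\lceil S/Q\rceil$, summed over the lanes of $P_i$ before $z$.

The number of robots with a given slot at a given junction is a sum of independent indicators with mean at most $k$. By the Chernoff bound, it exceeds $q$ with probability at most $\exp(-\eta^2k/3)\le N^{-4}$. At most $N^3$ junction-slot pairs can occur. We redraw until none has more than $q$ robots.

Within each pair, rank the robots $0,1,\dots$ by increasing index. Let $\mathcal A_i$ pass $z$ at time

$$\frac u{2a}+\frac{Q\cdot\mathrm{slot}+(1+\eta)\delta\cdot\mathrm{rank}}u.$$

Each robot waits at its start as needed and then accelerates at rate $a$ to speed $u$. On its exit ramp it keeps speed $u$ until it must brake. On every other lane it uses (2). The required $e$ is $Q\lceil S/Q\rceil-S$ plus $(1+\eta)\delta$ times the change in rank, so $|e|\le2Q$.

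Passing times at a junction differ by at least $(1+\eta)\delta/u$. Two robots sharing a lane have the same order at both ends, since their slots increase equally and ties are broken by index. By (2), their time difference inside the lane is a convex combination of the differences at the ends. Lemma 3.4 applies with $w=u/(1+\eta)$.

Finally, $T\le u/a+(QR+(1+Q/\ell)L)/u$. The claim follows from $QR\le(1+\eta)^2C\delta+Q$ and $Q\le\eta\ell/3\le\eta L/3$. ■

**Theorem 4.3 (Approximation Result I):** There is an absolute constant $c$ for which the following schedules can be found in expected polynomial time.

(a) If $\ell\ge c\delta\ln N$, a schedule with $T=O(1+\sigma\sqrt{\log N})\,\Lambda$.

(b) If $0<\epsilon\le1$, $\ell\ge c\epsilon^{-3}\delta\ln N$, and $\sigma\le\epsilon/(c\sqrt{\ln N})$, a schedule with $T\le(1+\epsilon/2)\Lambda\le(2+\epsilon)\mathrm{OPT}$. All speeds off the ramps are at least $(1-\epsilon)v$.

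*Proof:* By (1), $v/u=\max\{(1-\eta)^{-1},\sigma\sqrt{30Q/\delta}\}$, and $Q/\delta=O(\eta^{-2}\ln N)$. For (a), take $\eta=1/4$. For (b), take $\eta=\epsilon/10$. Then $u=(1-\eta)v$ when $c$ is large. The claims follow from $(1+\eta)^2/(1-\eta)\le1+4\eta$ and $(1-\eta)/(1+\eta)\ge1-2\eta$. ■

Part (b) also accommodates a minimum velocity constraint off the ramps, an extension proposed in [19].

## V. COORDINATION ON SHORT LANES

When a lane holds only a few robots, the slots of Section IV do not fit on it. A waiting robot also blocks those behind it. We instead simulate a random process that is always collision free and whose distribution is known exactly. A greedy method covers two extreme cases.

**Lemma 5.1:** A schedule with $T\le D+2CJ\delta/v$ can be found in polynomial time.

*Proof:* Each robot runs its own time-optimal profile after a delay that is a multiple of $\delta/v$. Choose the delays in turn so that passing times at junctions differ by at least $\delta/v$. Each earlier robot forbids at most two delays per shared junction, so a delay of at most $2CJ\delta/v$ is available. Time differences are constant on shared lanes, and Lemma 3.4 applies. ■

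### A. The Push Process

Time $\tau(S)=S/v+2\sqrt{S/a}$ suffices to move a distance at most $S$ from rest to rest. Build a *model roadmap* by replacing each used lane of length $S$ with

$$K(S)=\lceil\tau(S)/(4\tau(\delta))\rceil$$

consecutive *pieces* of length $2\delta$. Since $\tau(S)\le(S/\delta)\tau(\delta)$ and $S\ge2\delta$, we have $2\delta K(S)\le S$.

Call the endpoints of pieces *cells*, and let $d$ be the largest number of cells on a path. Then $J\le d\le L/\delta$. Using $\tau(S)\ge\tau(\delta)$ and the Cauchy–Schwarz inequality along a path gives

$$d\,\tau(\delta)=O\big(L/v+\sqrt{JL/a}\big).\tag{3}$$

Set $\zeta=4\Delta^2$, $\rho=1/(\zeta e^\zeta)$, and $s_0=\lceil c_0\ln N\rceil$, where $c_0$ is a large constant. Close each path into a directed cycle by adding $M=\lceil C/\rho\rceil+s_0$ private *fictitious cells* from its goal to its start. The resulting graph has degree at most $\Delta$ and $W\le n(M+d)$ cells.

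A *state* places one token on each cycle, with no two tokens in the same cell. To *push* token $i$, lift it and put it in the next cell of its cycle. If that cell held another token, lift the other token and continue in the same way along its cycle. Stop when a token is put in an empty cell. The push terminates, because any token reaches one of its private cells within $d$ steps.

Start from a uniformly random state. A *round* consists of $n$ pushes, each of an independently and uniformly chosen token.

**Lemma 5.2:** The state is uniform after every push. In a uniform state, any $j$ given cells are all occupied with probability at most $\rho^j$.

*Proof:* Suppose pushing $i$ takes $X$ to $Y$, and $i'$ is the last token moved. Define a backward push in the same way, using previous cells. The backward push of $i'$ in $Y$ retraces the steps and ends with $X$ and $i$. Indeed, when a lifted token leaves a cell in the forward push, that cell is empty at the first step and occupied at every later step. Thus $(X,i)\mapsto(Y,i')$ is a bijection, and it preserves the uniform distribution.

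Given all other tokens, token $i$ is uniform on at least $M$ free cells. So $j$ specified tokens occupy $j$ specified cells with probability at most $M^{-j}$. There are at most $C^j$ ways to choose the tokens. ■

Join two cells if a token steps between them during a given round. Call the components containing at least one such step the *clusters* of that round.

**Lemma 5.3:** A given round has a cluster of at least $s_0$ cells with probability at most $2W2^{-s_0}$.

*Proof:* Fix a connected set $U$ of $s$ cells. Let $\kappa$ be the number of tokens in $U$ when the round begins, and let $r$ be the number of times these tokens are chosen during the round.

Suppose $U$ is a cluster. No token enters or leaves it, so exactly $r$ pushes touch it. Each of its cells is either occupied initially or first becomes occupied as the final cell of a push. Hence $\kappa+r\ge s$.

Given the initial state, $r$ is binomial with mean $\kappa$, so the conditional mean of $\zeta^r$ is at most $e^{\zeta\kappa}$. By Lemma 5.2,

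$$\mathbb E\,\zeta^{\kappa+r}\le\mathbb E\,(1+1/\rho)^\kappa=\sum_{U'\subseteq U}\rho^{-|U'|}\Pr[U'\text{ is fully occupied}]\le2^s.$$

By Markov's inequality, $U$ is a cluster with probability at most $(2/\zeta)^s$. There are at most $W\Delta^{2s}$ connected sets of size $s$, since each is traced by a walk around a spanning tree. A cluster of size $s$ therefore exists with probability at most $W2^{-s}$. Sum over $s\ge s_0$. ■

### B. From Pushes to Velocity Profiles

**Lemma 5.4:** In expected polynomial time one can find a schedule with

$$T=O(\log^2N)\big(\Lambda+C\sqrt{\delta/a}+\sqrt{JL/a}\big).$$

*Proof:* If $d<\ln N$, then $J<\ln N$. If $d>N^2$, then $CJ\delta\le L$. Lemma 5.1 suffices in both cases, so assume $\ln N\le d\le N^2$.

1) *Simulation.* Run $4(M+d)$ rounds. This number and $W$ are polynomial in $N$. For large $c_0$, Lemma 5.3 and the Chernoff bound show that, with probability at least $4/5$, all clusters have fewer than $s_0$ cells and every token is chosen at least $2(M+d)$ times. Each token then makes a complete passage from its start to its goal.

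To sample the initial state, view it as a matching $\mu$ between tokens and real cells, together with a fictitious cell for each unmatched token. The probability of $\mu$ is proportional to $M^{-|\mu|}$. For any graph and any $0<\lambda\le1$, the method of Jerrum and Sinclair [11] samples matchings with weights $\lambda^{|\mu|}$, within total variation distance $1/10$, in polynomial time. A run thus succeeds with probability at least $7/10$. We check each run and repeat until one succeeds.

2) *Motion on the model roadmap.* Call cells and midpoints of pieces *stations*, treating fictitious edges as pieces too. Perform each push by half steps. The lifted token moves to the midpoint ahead. The occupant of the next cell, if any, moves to its own next midpoint. The first token then enters the cell, and the push continues with the displaced token. Every half step enters an empty station.

Different clusters use disjoint stations. Execute them in parallel, with one half step at a time in each cluster. A cluster contains fewer than $s_0$ tokens. Each makes fewer than $s_0$ steps, because its cycle is too long to lie within the cluster. A round therefore takes at most $2s_0^2$ parallel half steps.

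Allow time $4\tau(\delta)$ for a half step, performed from rest to rest with speed at most $v/4$ and acceleration at most $a/16$. A robot waits until its token first stands at its start, copies the token until the goal, and stays there. Adjacent stations are $\delta$ apart, so this motion is collision free on the model roadmap.

3) *Motion on the true roadmap.* When a robot begins its first half step into a lane of length $S$, add to its model motion a rest-to-rest motion of length $S-2\delta K(S)$ and duration $2\tau(S)$. Use the same added profile for every robot on that lane, with speed at most $v/2$ and acceleration at most $a/4$. The sum obeys the dynamics constraints. The added motion finishes in time, since the model traversal lasts at least $8K(S)\tau(\delta)\ge2\tau(S)$.

A robot's true distance to either end of its lane is at least its model distance. Two robots on one lane are also at least as far apart as in the model, since the leader began its added motion earlier. A true collision would therefore imply a model collision.

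The total time is at most $4(M+d)\cdot2s_0^2\cdot4\tau(\delta)$. Since $M+d=O(C+d)$, equation (3) gives the claim. ■

**Theorem 5.5 (Approximation Result II):** Under Assumptions 3.1 and 3.2, one can find in expected polynomial time a schedule with

$$T=O\big(\min\{(1+\sigma)\log^3N,\ \sqrt N\log^2N\}\big)\,\Lambda,\qquad\text{where }\Lambda\le2\,\mathrm{OPT}.$$

*Proof:* We have

$$C\sqrt{\delta/a}=\sqrt C\sqrt{(C\delta/v)(v/a)},\qquad\sqrt{JL/a}=\sqrt J\sqrt{(L/v)(v/a)}.$$

Both are at most $\sqrt N\Lambda$, so Lemma 5.4 gives the second bound. Since $J\le L/\delta$, both are also at most $(v/\sqrt{a\delta})\Lambda=(\sigma\ell/\delta)\Lambda$. This gives the first bound when $\ell<c\delta\ln N$. Otherwise Theorem 4.3(a) gives it. Return the better schedule. ■

## VI. HARDNESS OF APPROACHING THE GLOBAL OPTIMUM

We now build roadmaps on which a fast schedule must group the robots into platoons, and finding good platoons is graph coloring. Throughout this section $\delta=v=1$. Fix integers $\ell\ge2$ and $\sigma\ge1$, and set

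$$\beta=1/(\sigma\ell),\qquad a=\beta^2.$$

### A. The Roadmap

Give each of $n\ge2$ robots a word in $\{0,1,*\}^m$. Two robots *conflict* if, in some column, one has $0$ and the other has $1$. Let $\chi$ be the chromatic number of the conflict graph.

All ramps have length $1/a$. The entry ramps merge, through a balanced binary tree of lanes of length $\ell$, into an *approach lane* of length $1/\beta$. This lane ends at a junction $z_0$. Every path then visits $z_1,\dots,z_F$ and leaves by a lane of length $\ell$, a second such tree, and its exit ramp.

The distance from $z_0$ to $z_k$ along $P_i$ is $k(\ell+2)+f_i(k)$, for integer *offsets* $f_i(k)$ defined below. Between successive junctions there is one lane for each length required. We call this set of parallel lanes a *fork*.

For an integer $r$, let $A(r)=2$ if $r\equiv2\pmod3$, and let $A(r)=1$ otherwise. Then

$$A(r)\not\equiv0\quad\text{and}\quad A(r)+r\not\equiv0\pmod3.\tag{4}$$

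A *test* of a column with range $h$ consists of $4h+2$ forks. All offsets are zero at its first and last junctions. At the junctions between, $r$ runs in unit steps from $0$ up to $h$, down to $-h$, and back to $0$. A robot's offset there is

$$\begin{cases}A(r)&\text{if its letter in the column is }0,\\A(r)+r&\text{if it is }1,\\0&\text{if it is }*.\end{cases}$$

Concatenate the tests of all $m$ columns with range $1$, then all tests with range $2$, and so on through the powers of two that are at most $\sigma$.

Offsets change by at most $2$ across a fork and have magnitude at most $\sigma+2$. Each fork has at most three lanes, with lengths in $[\ell,\ell+4]\subseteq[\ell,3\ell]$. The tests of range at most $h$ contain at most $12mh$ forks in total.

The roadmap is a planar acyclic graph of degree at most six. It satisfies both assumptions, and its parameter $(v/\ell)\sqrt{\delta/a}$ equals $\sigma$. Moreover,

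$$C=n,\qquad N=O(n+m\sigma),\qquad D=O(\sigma^2\ell^2+m\sigma\ell+\ell\log n).\tag{5}$$

**Lemma 6.1:** $\mathrm{OPT}\le3n+(2\sigma+5)\chi+2D$.

*Proof:* Let each robot run its time-optimal profile after a delay. Starting at time $D$, send the color classes past $z_0$ in turn. Use time gaps of $3$ within a class and $2\sigma+5$ between classes.

The time difference of two robots at $z_k$ is their time difference at $z_0$ plus the difference of their offsets. For robots in different classes, its magnitude is at least $1$. Within a class, (4) shows that the offset difference is zero or is not divisible by $3$. The time difference is then a nonzero integer.

At any other common point, the time difference equals that at some $z_k$. Lemma 3.4 applies with $w=1$. ■

### B. Every Schedule Yields a Coloring

Fix any schedule, with completion time $T\ge1/a$. Measure positions $x_i$ from $z_0$. Number the robots in the order of their first arrival times $t_1<\dots<t_n$ at $z_0$. Let $u_i=\dot x_i(t_i)$ and $\phi_i=\ln(u_i+\beta)$.

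For a pair $i<j$, write $\theta=t_j-t_i$, $G=x_i-x_j$, and $g=G(t_i)$. Collision avoidance and the dynamics give

$$1\le g\le\theta,\qquad g\le u_j\theta+\beta^2\theta^2/2.\tag{6}$$

We first show that the arrival speed cannot fall quickly from one robot to a later one.

**Lemma 6.2:** For $i<j$, $\phi_i-\phi_j\le2\beta\theta$.

*Proof:* During $[t_i-1/\beta,t_i]$, robot $\mathcal A_i$ is on the approach lane. A zero of $G$ would be a collision, so $G>0$ on this interval. Since $|\ddot G|\le2\beta^2$,

$$0<G(t_i-1/\beta)\le g-\dot G(t_i)/\beta+1.$$

Thus $\dot G(t_i)\le2\beta g$. Also $\dot G(t_i)\ge u_i-u_j-\beta^2\theta$. Using (6),

$$u_i+\beta\le u_j+\beta+\beta^2\theta+2\beta\theta u_j+\beta^3\theta^2\le(u_j+\beta)(1+\beta\theta)^2.$$

Take logarithms. ■

The next lemma is the main step. Two robots that arrive close together, at similar speeds, cannot adjust their gap before a test drives them together.

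**Lemma 6.3:** Let $\gamma=1/(1000m\ell)$. If $i<j$, $\beta\theta\le\gamma$, and $|\phi_i-\phi_j|\le\gamma$, then $\mathcal A_i$ and $\mathcal A_j$ do not conflict.

*Proof:* 1) *The speeds stay nearly equal.* By (6), $u_j\theta\ge g-1/2\ge g/2\ge1/2$. Hence $\beta\le\gamma/\theta\le2\gamma u_j$, and

$$|u_i-u_j|\le(e^\gamma-1)(u_j+\beta)\le2\gamma u_j.$$

The interval $I=[t_i,\ t_i+300m\ell\theta]$ contains $t_j$. On $I$, each speed changes by at most $300m\ell\theta\beta^2\le0.3\beta\le\gamma u_j$. Both speeds therefore lie within $(1\pm3\gamma)u_j$, and

$$|\dot G|\le7\gamma\dot x_i\quad\text{on }I.\tag{7}$$

2) *The gap stays small.* Let $h$ be the power of two with $2g\le h<4g$. Then $h<4\theta\le4\gamma/\beta\le\sigma$, so the roadmap has tests of range $h$. They end within distance $36m\ell h<144m\ell g$ of $z_0$. During $I$, robot $\mathcal A_i$ travels at least $300m\ell\theta(1-3\gamma)u_j\ge149m\ell g$, so it completes them.

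Until it does, (7) shows that $G$ changes by at most $21\gamma\ell<1$ per fork. The total change is at most $7\gamma\cdot36m\ell h<h/2$. Hence $|G|\le h$ over this period.

3) *A conflict forces a collision.* At the time $t$ when $\mathcal A_i$ is at $z_k$, the signed distance from $\mathcal A_j$ to $z_k$ along $P_j$ is

$$y_k=G(t)+f_j(k)-f_i(k).$$

Collision avoidance requires $|y_k|\ge1$.

Suppose the robots conflict in some column. In the test of that column with range $h$, the difference $f_j-f_i$ runs between $h$ and $-h$ in unit steps. Since $|G|\le h$, the sequence $y_k$ runs between a nonnegative value and a nonpositive value. Its steps have magnitude less than $2$, so some $|y_k|<1$. This is a contradiction. ■

**Theorem 6.4:** On these roadmaps, $\mathrm{OPT}\ge\sigma\chi/(7000m)$.

*Proof:* By Lemma 6.2, the decreases in the sequence $\phi_1,\dots,\phi_n$ sum to at most $2\beta T$. The sequence lies in an interval of length $\ln(1+1/\beta)\le1/\beta\le\beta T$. Its total variation is therefore at most $5\beta T$, and

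$$\Psi_j=\beta t_j+\sum_{i<j}|\phi_{i+1}-\phi_i|$$

lies in $[0,6\beta T]$. Give $\mathcal A_j$ the color $\lfloor\Psi_j/\gamma\rfloor$. Two robots of the same color satisfy the hypotheses of Lemma 6.3, so the coloring is proper. Thus $\chi\le6000mT/\sigma+1\le7000mT/\sigma$. ■

### C. Hardness Results

We use two published facts about a graph $H$ with $\nu$ vertices.

- For every fixed $\epsilon>0$, approximating $\chi(H)$ within $\nu^{1-\epsilon}$ is NP-hard (Zuckerman [22], building on Feige and Kilian [9]).
- There are nonnegative vertex weights of total at least $\chi(H)/(1+\ln\nu)$ such that every independent set has weight at most one (Lovász [17], with linear programming duality).

A standard graph product, as in [9], makes the loss of the factor $m$ in Theorem 6.4 negligible.

**Theorem 6.5 (Hardness Result):** Fix $0<\epsilon<1/2$ and an integer $p\ge0$. It is NP-hard to approximate OPT within $\sigma^{1-\epsilon}$, even for specified paths on planar acyclic roadmaps of degree at most six that satisfy Assumptions 3.1 and 3.2 and have

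$$\ell=2\sigma^p\delta,\qquad N=O(\sigma^{2+2p}).$$

In particular, approximation within $N^{1/2-\epsilon}$ is NP-hard.

*Proof:* Given $H$ with vertex set $V$, let $k=\lceil4/\epsilon\rceil$, $\sigma=\nu^k$, $\ell=2\sigma^p$, and $b=\lceil\log_2(\sigma\ell^2)\rceil$. Create one robot for each $(w,y)\in V^k\times\{0,1\}^b$.

The robot's word begins with $y$. It has one further column for each $(j,x)\in\{1,\dots,k\}\times V$. The letter there is $1$ if $w_j=x$, is $0$ if $w_j$ is adjacent to $x$, and is $*$ otherwise.

We have $m=O(\nu)$ and $\sigma^2\ell^2\le n=\sigma2^b\le2\sigma^2\ell^2$. By (5), both $N$ and $D$ are $O(n)$. The construction takes polynomial time.

Robots $(w,y)$ and $(w',y')$ conflict exactly when $y\ne y'$ or some $w_j$ is adjacent to $w'_j$. Hence $\chi=2^b\kappa$, where $\kappa$ is the least number of products of independent sets that cover $V^k$. Products of color classes bound $\kappa$ above. Products of the vertex weights bound it below, since each product of independent sets has weight at most one. Thus

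$$\Big(\frac{\chi(H)}{1+\ln\nu}\Big)^k\le\kappa\le\chi(H)^k.$$

Lemma 6.1 and Theorem 6.4 give $\Omega(\kappa/\nu)\le\mathrm{OPT}/n\le O(\kappa)$. If $\mathrm{OPT}\le T\le\sigma^{1-\epsilon}\mathrm{OPT}$, it follows that

$$\Omega\Big(\frac{\chi(H)}{\nu^{1/k}\ln\nu}\Big)\le(T/n)^{1/k}\le O\big(\nu^{1-\epsilon}\chi(H)\big).$$

For large $\nu$, this determines $\chi(H)$ within $\nu^{1-\epsilon/2}$, which is NP-hard. For the last statement take $p=0$, so that $\sigma=\Omega(\sqrt N)$. ■

Consequently, neither the exponent of $\sigma$ nor that of $N$ in Theorem 5.5 can be lowered unless NP = ZPP. Taking $p\ge1$ shows the same for $\sigma$ in Theorem 4.3(a). There is also an unconditional limit on schedules measured against $\Lambda$.

**Theorem 6.6:** For all integers $\ell/\delta\ge2$ and $\sigma\ge1$, there is an instance with $N=O((\sigma\ell/\delta)^2)$ and $\mathrm{OPT}=\Omega(\sigma/\log N)\,\Lambda$.

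*Proof:* Use all $n=2^m$ binary words, where $m=\lceil\log_2(\sigma^2\ell^2)\rceil$. Then $\chi=n$, and (5) gives $N=O(n)$ and $\Lambda=O(n)$. Apply Theorem 6.4. ■

## VII. SELECTING PATHS ON THE ROADMAP

Now let each robot have several candidate paths, with the same start and goal. They may be listed explicitly, as in [19], or be all its simple start-to-goal paths in a given subgraph. OPT is now taken over path selections too. Let $C^*$, $L^*$, and $\Lambda^*\le2\,\mathrm{OPT}$ refer to an optimal selection.

Following [21], we use the rounding theorem of Karp et al. [13]. Suppose that in each column of a rational matrix $B$, the positive entries sum to at most $t$ and the negative entries sum to at least $-t$, where $t>0$. Then the entries of any rational vector $y$ can be rounded up or down, in polynomial time, so that every entry of $By$ increases by less than $t$.

**Lemma 7.1:** For $0<\eta\le1$, a selection with $\Lambda\le(1+\eta)^2(1+2\delta/\ell)\Lambda^*$ can be found in time polynomial in the input size and $1/\eta$.

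*Proof:* Try the values $\hat L=\ell(1+\eta)^j$ up to $1+\eta$ times the total lane length. One of them satisfies $L^*\le\hat L\le(1+\eta)L^*$. Round lane lengths down to multiples of $\eta\hat L/N$, and call a candidate *short* if its rounded length is at most $\hat L$. The optimal paths are short. Every short path has length at most $(1+\eta)\hat L$, and so has at most $t=2(1+\eta)\hat L/\ell$ junctions.

By linear programming, distribute one unit of weight per robot over its short paths so as to minimize the largest junction load. The minimum is at most $C^*$. For subgraphs, this is a flow problem on the polynomially many pairs of a junction and an accumulated rounded length. Decomposing the flow and erasing cycles gives short simple paths without increasing any load.

Form a matrix with one column per path of positive weight. The column has entry $1$ in the row of each junction on the path, and entry $-t$ in a row for its robot. After rounding, every robot retains at least one path and every junction load is below $C^*+t$. Keeping one path per robot gives the stated bound. Return the selection with the smallest $\Lambda$ over all trials. ■

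**Theorem 7.2 (Approximation Result III):** Under the respective hypotheses of Theorems 4.3 and 5.5, their approximation ratios also hold for simultaneous path selection and coordination, after enlarging the constant $c$.

*Proof:* Apply Lemma 7.1 and schedule the selected paths. For Theorems 4.3(a) and 5.5, take $\eta=1$. For Theorem 4.3(b), take $\eta=\epsilon/100$ and schedule with $\epsilon/2$ in place of $\epsilon$. Its hypothesis gives $\delta/\ell\le\epsilon/100$ when $c$ is large, so the ratio is at most $2+\epsilon$. ■

## VIII. AN EXAMPLE AND PHYSICAL ROBOT SHAPES

Consider a vehicle with $\delta=6$ m, $v=30$ m/s, and $a=3$ m/s². Its braking distance is 150 m, while $\sigma=1$ at a junction spacing of about 42 m. This illustrates only the scales involved. Our constants are large, and the algorithms have not been implemented.

Physical robots may touch near a junction even when their roadmap distance exceeds their length. Suppose they always collide at roadmap distance below $\delta$ and never at distance $\lambda\delta$ or more, where $\lambda$ is a fixed integer and $\ell\ge2\lambda\delta$. Running the algorithms with $\lambda\delta$ in place of $\delta$ changes only the constants.

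The hardness proof also persists. In (4), use the modulus $4\lambda-1$. Choose the least $A(r)\in\{\lambda,\dots,3\lambda-1\}$ for which $A(r)+r$ is congruent to a member of the same set. It exists because two sets of $2\lambda$ residues must intersect. Replace the base fork length $\ell+2$ by $\ell+2\lambda$. Fork lengths stay in $[\ell,3\ell]$, so Section VI-B is unchanged. In Lemma 6.1, gaps of $4\lambda-1$ within classes and $O(\sigma+\lambda)$ between classes keep all passing times at least $\lambda$ apart.

## IX. CONCLUSION

For identical double integrator robots on one-way roadmaps satisfying Assumptions 3.1 and 3.2, the best efficient approximation ratio has exponent $1$ in $\sigma$ and exponent $1/2$ in the roadmap size, unless NP = ZPP. With sufficient junction spacing, paths, orders, and velocity profiles can be computed together within a factor $2+\epsilon$ of the global optimum.

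Several questions remain. We do not know whether the logarithmic factors are necessary, and in particular whether $T=O(\Lambda)$ is always possible when $\sigma\le1$. Our hardness theorem uses $\sigma$ polynomial in $N$, so it does not determine the best ratio for a fixed $\sigma$. Two-way lanes, short ramps, and fleets with unequal dynamics are not covered.
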